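# On the Price of Truncation in Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the hinge loss is a popular way to protect the Support Vector Machine against wrong labels. [WL07b] truncated the loss of the $k$-category machine (MSVM) of [LLW04] at a level $s$, and proved that the resulting RMSVM is Fisher consistent for every $s\ge0$. We show that truncation can nevertheless be very costly when $k\ge3$ and $s<k-1$. Take the Gaussian kernel, inputs on a unit sphere, and a fixed small accuracy. The MSVM competes with every decision vector of norm $R$ and components at least $-1$ after $O(R^2)$ observations, and so does the RMSVM if $s\ge k-1$. If $s<k-1$, the worst-case order is exactly $R^{2(2k-3)}$. We also construct problems on which the MSVM needs polynomially many observations and the RMSVM quasi-polynomially many. The lower bounds concern global minimizers and hold simultaneously for all values of the penalty and the bandwidth. They use linear class boundaries, heavy uniform label noise, and an input dimension that grows with the sample size.

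*Key words and phrases.* Fisher consistency, Gaussian kernel, label noise, polynomial degree, sample complexity, truncation.

## 1. Introduction

Many classifiers are obtained by minimizing a loss plus a penalty, and the loss determines how they react to mislabeled points. Convex losses can be defeated by random label noise [LS10]. Bounded losses, as in $\psi$-learning [STZW03] and the truncated-hinge-loss Support Vector Machine (SVM) [WL07a], limit the influence of each point. Their price is usually taken to be computational, because the training problem becomes nonconvex.

For $k$ classes, Wu and Liu [WL07b] truncated each term in the loss of the multicategory SVM (MSVM) of [LLW04] at a level $s$. They proved that this robust MSVM (RMSVM) is Fisher consistent for all $s\ge0$. In experiments with $k=3$, $s=1$, a tuned Gaussian kernel and uniformly flipped labels, it was more accurate than the MSVM. One may therefore hope to strengthen their theorem to a guarantee that the RMSVM, solved exactly and tuned well, is never much worse than the MSVM.

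In this paper, we show that there is no such guarantee when $k\ge3$ and $s<k-1$. We work with the Gaussian kernel and inputs on a unit sphere.

- The usual error bound for the MSVM, relative to decision vectors of norm $R$ with components at least $-1$, takes effect at sample size $R^2$. It survives truncation at $s\ge k-1$. For $s<k-1$, the corresponding sample size is $R^{2(2k-3)}$, and this order is sharp (Theorems 2.3 and 4.2). With three classes, truncation can thus cube the sample size.
- Outside the scope of that bound, the gap can be superpolynomial. There are problems on which the MSVM recovers the clean labels up to error $\epsilon$ from $\epsilon^{-O(1)}$ observations, while the worst-case requirement of the RMSVM is $\epsilon^{-\Theta(\log(1/\epsilon))}$ (Theorem 4.3).

The examples have linear Bayes boundaries and heavy uniform flipping, and their dimension depends on the sample size. The lower bounds hold even if both tuning parameters are chosen with knowledge of the test error.

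The cause is algebraic. When $s<k-1$, the loss penalizes decision vectors that hesitate between classes, whatever the labels are. A polynomial decision vector that never hesitates, and predicts each class somewhere, has degree at least $2k-3$.

The closest earlier work concerns restricted function classes or convex losses. [DGI16] observed that the MSVM can fail in low-dimensional feature spaces, and [AMMZ22] studied the consistency of sum-to-zero losses relative to a given class. [DLS14] proved lower bounds for kernel methods with convex losses. For the binary ramp loss, [Bro11] proved universal consistency. The computational lower bounds of [DMRT25] use singular noise matrices and do not apply to uniform flipping. We know of no earlier sample-size separation in favor of the untruncated machine with a universal kernel and free tuning.

Section 2 reviews the two machines and proves the upper bounds. Section 3 converts polynomial degree into a lower bound on the sample size. Section 4 gives the two examples, and Section 5 discusses their scope.

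## 2. The Two Machines and Their Error Bounds

### 2.1. The MSVM and the RMSVM

Fix $k\ge3$. We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $X$ lies on the unit sphere of some $\mathbb R^d$ and $Y\in\{1,\dots,k\}$. Let $p_j(x)=P(Y=j\mid X=x)$, and let $y^*(x)$ maximize $p_j(x)$. A decision vector $f=(f_1,\dots,f_k)$ sums to zero and predicts $\hat y(f)=\operatorname{argmax}_jf_j$, with ties resolved by the smallest index. Its misclassification rate minus the Bayes rate is denoted by $\mathcal E(f)$.

For $s\in[0,\infty]$, put
$$T_s(u)=\min\{[1+u]_+,\,1+s\},\qquad \ell_s(f,y)=\sum_{j\ne y}T_s(f_j).$$
Let $\mathcal R_s$ and $\hat{\mathcal R}_s$ be the population and empirical risks under $\ell_s$. Let $\mathcal E_s(f)$ be $\mathcal R_s(f)$ minus its infimum over all decision vectors.

Let $H_\sigma$ be the reproducing kernel Hilbert space (RKHS) of $\exp(-|x-x'|^2/2\sigma^2)$ on the sphere, and write $\|h\|^2=\sum_j\|h_j\|^2$ for $h\in H_\sigma^k$. A *solution* $\hat f$ is a global minimizer of
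$$J(f)=\hat{\mathcal R}_s(f)+\lambda\|h\|^2,\qquad f=b+h,\quad \sum_jb_j=0,\quad\sum_jh_j=0, \tag{2.1}$$
where $b\in\mathbb R^k$. This is the RMSVM of [WL07b] with $\lambda=1/(2C)$, and $s=\infty$ gives the MSVM.

The letter $c$ denotes positive constants that depend only on $k$ and $s$ and may change from line to line. We write $v_j=ke_j-\mathbf 1$, $\tau=\min\{1+s,k\}$, and
$$B(u)=\sum_jT_s(u_j)-\tau\qquad\Big(u\in\mathbb R^k,\ \sum_ju_j=0\Big).$$
The function $B$ measures the departure from the symmetry condition of [GKS17], under which the sum of the losses over all labels is constant.

**Lemma 2.1.** *(a) We have $B\ge0$ and*
$$\mathcal E_s(f)=E\Big[(1-p_{y^*})B(f)+\sum_j(p_{y^*}-p_j)T_s(f_j)\Big]\ge\mathcal E(f). \tag{2.2}$$
*(b) Let $s<k-1$ and $\gamma=\min\{k-1-s,1/2\}$. If $u_j\le-1$ for all $j\ne a$, then $T_s(u_a)=\tau$ and $B(u)=0$. If $B(u)<\gamma$, then there is an index $a$ with $T_s(u_a)=\tau$ and $u_j<-1/2$ for all $j\neq a$.*

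**Proof.** If some $u_a\ge s$, then $\sum_jT_s(u_j)\ge1+s$. Otherwise the sum is at least $\sum_j(1+u_j)=k$. Hence $B\ge0$.

The conditional risk $\sum_j(1-p_j)T_s(f_j)$ equals $\tau(1-p_{y^*})$ plus the integrand in (2.2). That integrand is nonnegative and vanishes at $v_{y^*}$, which gives the equality. The largest component of $f$ is nonnegative, so $T_s(f_{\hat y})\ge1$, which gives the inequality.

In the first claim of (b), $u_a\ge k-1>s$. In the second, $B(u)<k-1-s$ forces some $u_a\ge s$, and then $\sum_{j\neq a}T_s(u_j)=B(u)<1/2$. □

### 2.2. Error bounds

We start with a standard estimate based on Rademacher averages [BM02].

**Lemma 2.2.** *Let $f^0\in H_\sigma^k$ be a decision vector with $\|f^0\|\le\Gamma$, where $\Gamma\ge1$. If $s>k-1$, assume also that all $f_j^0\ge-1$ almost surely. For $\lambda=1/(\Gamma\sqrt n)$,*
$$E\,\mathcal E(\hat f)\le\mathcal E_s(f^0)+c\,\Gamma/\sqrt n .$$

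**Proof.** Let $s'=\min\{s,k-1\}$. Then $\ell_{s'}\le\ell_s$, the two losses agree at $f^0$, and they have the same minimal risk.

For $r\ge1$, let $U(r)$ be the supremum of $|\hat{\mathcal R}_{s'}-\mathcal R_{s'}|(b+h)$ over all $b\in\mathbb R^k$ and $\|h\|\le r$. Since $|h_j|\le r$, clipping $b_j$ to $[-1-r,k+r]$ does not change the loss. Symmetrization and contraction give $EU(r)\le cr/\sqrt n$. The bounded differences inequality then gives $EU(r)^3\le c(r/\sqrt n)^3$.

Splitting according to the size of $\|\hat h\|$, we get
$$\mathcal R_{s'}(\hat f)\le J(f^0)+U(\Gamma)+\sum_{i\ge1}\big[U(2^i\Gamma)-4^{i-1}\Gamma/\sqrt n\big]_+ .$$
Since $[U-a]_+\le U^3/a^2$, the $i$-th term has mean at most $c2^{-i}\Gamma/\sqrt n$. Also $EJ(f^0)\le\mathcal R_s(f^0)+\Gamma/\sqrt n$. Now apply (2.2) with $s'$. □

The population minimizer $v_{y^*}$ of the untruncated risk has components at least $-1$. We measure approximation within the same range:
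$$\mathcal A(R)=\inf\Big\{\mathcal E_\infty(f):\ f\in H_1^k,\ \|f\|\le R,\ \sum_jf_j=0,\ \min_jf_j\ge-1\text{ a.s.}\Big\}.$$
On the sphere, the kernel of $H_1$ is $e^{-1}\sum_i\langle x,x'\rangle^i/i!$. Therefore
$$\Big\|\prod_{l=1}^i\langle w_l,\cdot\rangle\Big\|\le\sqrt{e\,i!}\,\prod_{l=1}^i|w_l|\qquad(i\ge0). \tag{2.3}$$

**Theorem 2.3.** *Let $R\ge1$. For every distribution with inputs on a unit sphere, the following bounds hold with $\lambda$ depending only on $k,s,R,n$.*

*(a) If $k-1\le s\le\infty$ and $\sigma=1$, then*
$$E\,\mathcal E(\hat f)\le\mathcal A(R)+c\,(R^2/n)^{1/2}.$$
*(b) If $0\le s<k-1$ and $\sigma=(2k-3)^{-1/2}$, then*
$$E\,\mathcal E(\hat f)\le\mathcal A(R)+c\,\big(R^{2(2k-3)}/n\big)^{1/(4k-4)}.$$

**Proof.** Part (a) follows from Lemma 2.2. For (b), we implement the familiar random-threshold rounding of a probability vector by a polynomial of degree $D=2k-3$.

Let $f^0$ be admissible in the definition of $\mathcal A(R)$. Then $q=(\mathbf 1+f^0)/k$ is almost surely a probability vector, and
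$$\mathcal E_\infty(f^0)=k\,E\sum_j(p_{y^*}-p_j)q_j. \tag{2.4}$$
Fix $\delta\in(0,1]$. Put $Q_l=\sum_{j\le l}(q_j+\delta)$, draw $\vartheta$ uniformly from $[0,1+k\delta]$, and let $g_l=(Q_l-\vartheta)/\delta$ for $1\le l<k$. Define
$$F_j=\Big(\frac1{g_j}-\frac1{g_{j-1}}\Big)\Pi,\qquad\Pi=\prod_{l=1}^{k-1}g_l^2,$$
where the terms $1/g_0$ and $1/g_k$ are omitted. The $F_j$ sum to zero.

Each $\Pi/g_l$ is a product of $D$ functions of $H_1$-norm at most $cR/\delta$. The $D$-th power of the kernel of $H_1$ is the kernel of $H_{1/\sqrt D}$, and norms are submultiplicative under products of kernels [Aro50]. Thus $\|F\|\le c(R/\delta)^D$ in $H_{1/\sqrt D}$.

Fix $x$, and let $a$ satisfy $Q_{a-1}<\vartheta<Q_a$. Then $a=j$ with probability at most $q_j+\delta$. With probability at least $1-2k\delta$, all $|g_l|\ge1$. In that case $F_j\le-1$ for each $j\ne a$:

- If $j=1$, then $g_1<0$ and $F_1=\Pi/g_1\le-1$.
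- If $j=k$, then $g_{k-1}>0$ and $F_k=-\Pi/g_{k-1}\le-1$.
- Otherwise $g_{j-1}g_j>0$ and $g_j-g_{j-1}\ge1$, so $F_j\le-\Pi/(g_{j-1}g_j)\le-1$.

By Lemma 2.1, the conditional excess risk is then $\tau(p_{y^*}-p_a)$, and it is always at most $k\tau$. Averaging over $x$ and $\vartheta$ and using (2.4), we find a $\vartheta$ with $\mathcal E_s(F)\le\mathcal E_\infty(f^0)+c\delta$. Lemma 2.2 gives
$$E\,\mathcal E(\hat f)\le\mathcal A(R)+c\delta+c(R/\delta)^D/\sqrt n .$$
Take $\delta=(R^D/\sqrt n)^{1/(D+1)}$. If this exceeds one, the claim is trivial. □

## 3. A Lower Bound for All Tuning Parameters

Throughout this section, $0\le s<k-1$.

### 3.1. The distributions

We call a distribution a *flipped linear problem* with margin $\kappa$ and gap $\Delta$ if there are vectors $w_j$ of norm at most one such that, almost surely,
$$\langle w_{y^*}-w_j,X\rangle\ge\kappa\quad(j\ne y^*),\qquad p=(1-\Delta)\mathbf 1/k+\Delta e_{y^*}.$$
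This is the contamination scheme of [WL07b], with flipping rate $(1-\Delta)(1-1/k)$. The error on clean labels is $\operatorname{err}(f)=P(\hat y(f)\ne y^*)$, and $\mathcal E(f)=\Delta\operatorname{err}(f)$.

Let $\Sigma\subset\mathbb R^k$ be the probability simplex. A *pattern* is a pair of nonempty finite sets $Z_0\subset Z\subset\Sigma$, both invariant under coordinate permutations, in which each point $q$ has a unique largest coordinate. We denote the index of that coordinate by $y^*(q)$.

The pattern has *degree at least $D$* if no polynomial map $\phi:\Sigma\to\mathbb R^k$ of degree less than $D$ with $\sum_j\phi_j=0$ has both of the following properties:

- At each $q\in Z$, all components of $\phi(q)$ but one are negative.
- At each $q\in Z_0$, the exceptional component is $y^*(q)$.

Let $\eta\le1/4$ be a small positive constant, to be fixed in Theorem 3.2, and put
$$\mu=\eta/|Z|,\qquad\omega=\mu^2,\qquad\Delta=\omega^2 .$$
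Given $0<t\le1/4$ and an integer $L$, draw $q$ from $(1-\mu)\mathrm{Unif}(Z_0)+\mu\,\mathrm{Unif}(Z)$. Independently, draw a *level* $i$ uniformly from $\{1,\dots,L\}$. The input is
$$x=\big(\xi(tq),\ e_i/\sqrt2\big)\in\mathbb R^{k+1}\times\mathbb R^L,\qquad \xi(w)=\Big(w,\sqrt{1/2-|w|^2}\Big).$$
The label has clean value $y^*(q)$ and is flipped with gap $\Delta$. This is a flipped linear problem in which the level is an irrelevant categorical variable. By (2.3), the decision vector
$$f^0(x)=kq-\mathbf 1 \tag{3.1}$$
has $H_1$-norm at most $\sqrt{ek}\,(k/t+1)\le 2k^2/t$, for every $L$.

### 3.2. Restriction to one level

Let $\mathbb S=\{\xi\in\mathbb R^{k+1}:|\xi|^2=1/2\}$, let $K'$ be the Gaussian kernel of bandwidth $\sigma$ on $\mathbb S$, and put $\rho=e^{-1/(2\sigma^2)}$. The *slices* of $h\in H_\sigma$ are the functions $h^i(\xi)=h(\xi,e_i/\sqrt2)$, with norms taken in the RKHS of $K'$. Part (b) below quantifies the known fact that Gaussian machines behave like polynomial ones at small scales; compare [KL03].

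**Lemma 3.1.** *(a) We have $\|h^i\|\le\|h\|$ and $\sum_i\|h^i\|^2\le(1-\rho+L\rho)\|h\|^2$. Any $L$ functions in the RKHS of $K'$ are the slices of some $h$, depending linearly on them, with $\|h\|^2\le\sum_i\|h^i\|^2/(1-\rho)$.*

*(b) For $g$ in the RKHS of $K'$ and $D\ge1$, there is a polynomial $\phi$ of degree less than $D$, depending linearly on $g$, such that*
$$\sup_{q\in\Sigma}|g(\xi(tq))-\phi(q)|\le3(2t)^D\|g\|\sqrt{(1-\rho)/\rho}.$$

**Proof.** On $\mathbb S\times\{1,\dots,L\}$, the kernel is the tensor product of $K'$ and the matrix $(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. This matrix has unit diagonal and eigenvalues $1-\rho$ and $1-\rho+L\rho$. Restriction does not increase RKHS norms, and minimal-norm extension is a linear isometry. This proves (a).

Since $K'(\xi,\xi')=\rho\exp(\langle\xi,\xi'\rangle/\sigma^2)$, we can write
$$g(\xi)=\sqrt\rho\sum_{l\ge0}\frac{\langle a_l,\xi^{\otimes l}\rangle}{\sigma^l\sqrt{l!}},\qquad\sum_l|a_l|^2=\|g\|^2 .$$
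For complex $\xi$ of norm at most one, the Cauchy–Schwarz inequality gives
$$|g(\xi)-\sqrt\rho\,a_0|^2\le\|g\|^2\rho(\rho^{-2}-1)\le2\|g\|^2(1-\rho)/\rho.$$
The map $z\mapsto\big(zq,\sqrt{1/2-z^2|q|^2}\big)$ is holomorphic and has norm at most one on $|z|\le1/2$. By Cauchy's estimate, the $l$-th Taylor coefficient of $z\mapsto g(\xi(zq))$ has absolute value at most $2^l\|g\|\sqrt{2(1-\rho)/\rho}$ for $l\ge1$. That coefficient is a homogeneous polynomial of degree $l$ in $q$. Set $z=t$, keep the terms with $l<D$, and sum the remaining geometric series. □

### 3.3. From degree to sample size

**Theorem 3.2.** *There is an $\eta>0$, depending only on $k$ and $s$, for which the following holds. Suppose that the pattern has degree at least $D\ge1$, that*
$$\Delta^{-2}\le n\le\min\big\{(2t)^{-2D},\,e^{1/(3t^2)}\big\},$$
*and that $L=\lfloor n\Delta\rfloor$. With probability at least $1-c/(n\Delta^2)$, every solution of (2.1), for every $\lambda>0$ and $\sigma>0$, satisfies $\operatorname{err}(\hat f)>\eta/|Z_0|$.*

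The idea is that any tuning that can afford a polynomial of degree $D$ can also afford to fit the noise level by level, and fitting the noise lowers the objective more.

**Proof.** The constants $c$ do not depend on $\eta$, which we take small enough at each step. Note that $L\ge2$ and $1/\Delta\le n/L\le2/\Delta$. Each support point $x$ has mass
$$\pi_x\ge\mu/(|Z|L)=\omega/(\eta L).$$
Call $x$ a *core* point if $q\in Z_0$.

Let $\hat P$ be the empirical distribution, and put
$$W_{xj}=\hat P(x,j)-\pi_x/k,\qquad |W|^2=\sum_{x,j}W_{xj}^2/\pi_x .$$
Let $|W|_0^2$ be the same sum restricted to core points. For a classification rule $a$, let $S(a)=\sum_xW_{x,a(x)}$. This is the training accuracy of $a$ minus $1/k$. We write $S(f)$ for $S(\hat y(f))$.

*Step 1: a good sample.* Let $\iota$ exchange the first two coordinates of $q$. With probability at least $1-c/(n\Delta^2)$, the following statements hold.

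1. $|W|^2\le5k|Z|\omega^2$ and $|W|_0^2\le5k|Z_0|\omega^2$.
2. The rule $y^*$ and the constant rule $1$ both have $|S|\le2\Delta$.
3. There are rules $a_1,a_2$ with $S(a_1),S(a_2)\ge\omega/(15k)$. On each level, $a_1$ equals $y^*$ or $y^*\circ\iota$, and $a_2$ equals the constant $1$ or the constant $2$.

For the first statement, recall that Pearson's statistic $\chi^2$ for $M$ cells of probabilities $P_l$ has mean $M-1$ and variance
$$2(M-1)+\Big(\sum_lP_l^{-1}-M^2-2M+2\Big)\Big/n$$
[Hal37]. Each of our $M=k|Z|L$ cells has probability at least $1/n$. Hence the variance is at most $3M$, and $\chi^2\le2M$ except with probability $3/M$. Now use $|W|^2\le2\chi^2/n+2\Delta^2$. For $|W|_0$, merge any non-core cells into one and repeat the argument. The second statement follows from Chebyshev's inequality.

For the third, let $(a,a')$ be $(y^*,y^*\circ\iota)$ or $(1,2)$. In both cases the rules differ with probability at least $2/k$. Among the observations of level $i$, let $N_i$ be the number labeled correctly by $a'$ minus the number labeled correctly by $a$. This is a sum of $n$ independent variables with values in $\{0,\pm1\}$. Its mean has absolute value at most $\Delta n/L\le2$, and its variance $V$ is at least $1/(k\omega)^2\ge1$. Its fourth central moment is at most $3V^2+4V\le7V^2$. Hölder's inequality therefore gives
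$$E[N_i]_+\ge\tfrac12\sqrt{V/7}-2\ge1/(6k\omega).$$
Using the better of $a,a'$ on each level adds $n^{-1}\sum_i[N_i]_+$ to $S(a)$. This gain has mean at least $\omega/(12k)$. One observation changes it by at most $2/n$, so its variance is at most $c/n$. Chebyshev's inequality and the second statement give the third.

We fix a sample with these properties. None of them involves $\lambda$ or $\sigma$.

*Step 2: the empirical risk.* Write
$$\ell_s(u,j)=\tau-\tau I(j=\hat y(u))+r(u,j).$$
By Lemma 2.1(b), $|r|\le B(u)$ when $B(u)<\gamma$. Since always $|r|\le k\tau$, we have $r^2\le cB$. Put $\ell_0=\tau(1-1/k)$ and $\bar B(f)=EB(f(X))$. Because $\sum_{x,j}W_{xj}=0$,
$$\hat{\mathcal R}_s(f)=\ell_0+(1-1/k)\bar B(f)-\tau S(f)+\sum_{x,j}W_{xj}\,r(f(x),j).$$
The last sum has absolute value at most $c|W|\bar B^{1/2}\le\bar B/6+c|W|^2$, and $|W|^2\le c\eta\omega$. Hence, for all $f$,
$$\tfrac12\bar B(f)-c\eta\omega\le\hat{\mathcal R}_s(f)-\ell_0+\tau S(f)\le2\bar B(f)+c\eta\omega. \tag{3.2}$$

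Suppose that two rules differ on a set of mass at most $\eta/|Z_0|$. The non-core points have total mass at most $\mu$. Applying the Cauchy–Schwarz inequality separately to core and non-core points gives
$$|S(a)-S(a')|\le\sqrt{2\eta/|Z_0|}\,|W|_0+\sqrt{2\mu}\,|W|\le c\sqrt\eta\,\omega. \tag{3.3}$$

Now assume that some solution $\hat f=b+h$ has $\operatorname{err}(\hat f)\le\eta/|Z_0|$. Then $S(\hat f)\le c\sqrt\eta\,\omega$ by (3.3). By (3.2), the constant decision vector $v_1$ has $J(v_1)\le\ell_0+c\eta\omega$. Applying (3.2) to $\hat f$ yields
$$J(\hat f)\ge\ell_0-c\sqrt\eta\,\omega,\qquad\bar B(\hat f)+\lambda\|h\|^2\le c\sqrt\eta\,\omega. \tag{3.4}$$

*Step 3: the case $\rho\le1/L$.* On each level where $a_1=y^*\circ\iota$, exchange the first two arguments of the slice $h^i$. Keep the other slices and the intercept, and extend by Lemma 3.1(a) to a decision vector $\tilde f$.

The penalty grows by a factor of at most four. The law of $q$ is invariant under $\iota$, so $\bar B(\tilde f)=\bar B(\hat f)$, and $\hat y(\tilde f)$ differs from $a_1$ on mass at most $\eta/|Z_0|$. Since $\tau\ge1$, (3.2)–(3.4) give
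$$J(\tilde f)\le\ell_0-\omega/(15k)+c\sqrt\eta\,\omega<J(\hat f),$$
a contradiction.

*Step 4: the case $\rho>1/L$.* For $q\in\Sigma$ we have $|\xi(tq)-\xi(0)|^2\le2t^2$. Thus
$$K'(\xi(0),\xi(tq))\ge L^{-2t^2}\ge1/2.$$
Consider the decision vector with zero intercept whose $i$-th slice is $2K'(\xi(0),\cdot)v_{a_2(i)}$. It predicts $a_2$ and has $\bar B=0$. By (3.2) and Lemma 3.1(a), its objective is at most
$$\ell_0-\omega/(15k)+c\eta\omega+4k^2\lambda L/(1-\rho).$$
Comparison with the first part of (3.4) gives $4k^2\lambda L/(1-\rho)\ge\omega/(30k)$. The second part then gives $\|h\|^2\le k^2L/(1-\rho)$. By Lemma 3.1(a) and Markov's inequality, at least half of the levels satisfy
$$\|h^i\|^2\le4k^2L\rho/(1-\rho). \tag{3.5}$$

At most a fraction $2\eta$ of the levels contain a misclassified core point. At most a fraction $\eta\bar B(\hat f)/(\gamma\omega)\le c\eta$ contain a support point with $B(\hat f)\ge\gamma$. Hence some level satisfies (3.5) and contains neither kind of point.

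On that level, Lemma 2.1(b) shows that at each $q\in Z$ all components of $\hat f$ but one are below $-1/2$. For $q\in Z_0$, the exception is $y^*(q)$. By Lemma 3.1(b), a polynomial map of degree less than $D$, with components summing to zero, approximates every component of $\hat f$ on this level within
$$6k\sqrt L\,(2t)^D\le6k\omega\le1/2 .$$
This contradicts the assumed degree of the pattern. □

## 4. Examples

### 4.1. The exponent $2k-3$ is sharp

The following lemma shows that the rounding polynomial in Theorem 2.3 has the least possible degree.

**Lemma 4.1.** *Let $\phi_1,\dots,\phi_k$ be real polynomials with sum zero on an open convex set $U$. Suppose that each is positive somewhere in $U$, and that no two are positive at the same point of $U$. Then some $\phi_j$ has degree at least $2k-3$.*

**Proof.** Let $g$ be the product of the distinct irreducible factors of $\phi_1\cdots\phi_k$. Since $g$ is squarefree, its restriction to a generic line has only simple roots. For each $j>1$, choose a segment of such a line joining the open sets $U\cap\{\phi_1>0\}$ and $U\cap\{\phi_j>0\}$. Between consecutive roots of $g$, exactly one component is positive and all the others are negative.

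Consider a root at which the positive component changes from $a$ to $b\ne a$. Exactly one irreducible factor $\psi$ vanishes there, and it has a simple root along the segment. The order of vanishing of $\phi_l$ along the segment is therefore the multiplicity $m_l$ of $\psi$ in $\phi_l$.

Only $\phi_a$ and $\phi_b$ change sign, so $m_l$ is odd exactly when $l\in\{a,b\}$. In particular, $\psi$ determines the pair $\{a,b\}$. On one side of the root, the sum-to-zero constraint gives $|\phi_l|\le\phi_a$. Hence $m_l\ge m_a\ge1$ for all $l$, and so $m_l\ge2$ for $l\notin\{a,b\}$.

The pairs obtained in this way form a connected graph on $\{1,\dots,k\}$. Take a spanning tree and a leaf $l$. The $k-1$ edges supply distinct irreducible factors of $\phi_l$. Those supplied by the $k-2$ edges not containing $l$ occur at least twice. Thus $\deg\phi_l\ge1+2(k-2)$. □

**Theorem 4.2.** *Let $k\ge3$, $0\le s<k-1$ and $\Lambda\ge1$. There are positive constants $\epsilon,n_0,R_0$, depending only on $k,s,\Lambda$, with the following property. Whenever $R\ge R_0$ and*
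$$n_0\le n\le\big(R/(4k^2)\big)^{2(2k-3)},$$
*there is a flipped linear problem with $\mathcal A(R)\le\epsilon/\Lambda$ on which, with probability at least $1-n_0/n$, every solution of (2.1), for every $\lambda,\sigma>0$, has $\mathcal E(\hat f)\ge\epsilon$.*

**Proof.** Let $D=2k-3$, and let $r$ be the dimension of the space of polynomials of degree less than $D$ on $\Sigma$. Put $z_0=k!\,r$ and $\delta=\eta/(2kz_0\Lambda)$. Choose $r$ points in the relative interior of $\Sigma$, all with $q_1>1-\delta$, such that no nonzero polynomial of degree less than $D$ vanishes at all of them. Let $Z_0$ consist of these points and their coordinate permutations, so that $|Z_0|\le z_0$.

Define the closed cones
$$C_j=\Big\{u:\sum_lu_l=0,\ u_l\le0\text{ for all }l\ne j\Big\}.$$
Fix a norm on the space of polynomial maps $\Sigma\to\mathbb R^k$ of degree less than $D$ whose components sum to zero. For a pattern $(Z_0,Z)$, let $\mathcal K(Z)$ be the set of maps $\phi$ of norm one such that $\phi(q)\in C_{y^*(q)}$ on $Z_0$ and $\phi(q)\in\bigcup_jC_j$ on $Z$. These sets are compact and decrease as $Z$ grows.

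Suppose that none of them is empty. Then some $\phi$ lies in all of them, and by continuity it maps $\Sigma$ into $\bigcup_jC_j$. For each $j$, the choice of $Z_0$ provides a point of class $j$ at which $\phi\ne0$, and there $\phi_j>0$. This contradicts Lemma 4.1 on the relative interior of $\Sigma$.

Hence some pattern $(Z_0,Z)$ has degree at least $D$. Enlarge $Z$ so that $\mu\le\delta$, and take $t=2k^2/R$. By (2.4), the decision vector (3.1) gives
$$\mathcal A(R)\le k\Delta\,E(1-q_{y^*})\le k\Delta(\delta+\mu)\le\epsilon/\Lambda,\qquad\text{where }\epsilon=\Delta\eta/z_0 .$$
For large $R$ we have $t\le1/4$ and $(2t)^{-2D}\le e^{1/(3t^2)}$. Theorem 3.2 now applies, with $n_0$ a sufficiently large multiple of $\Delta^{-2}$. □

On these problems, Theorem 2.3(a) shows that the MSVM has expected excess error at most $2\epsilon/\Lambda$ after $O(R^2)$ observations. The same is true of the RMSVM with $s\ge k-1$. For $s<k-1$, Theorem 2.3(b) reaches this accuracy after $O(R^{2(2k-3)})$ observations, and Theorem 4.2 shows that no smaller order suffices in the worst case.

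### 4.2. A superpolynomial gap

The MSVM may classify well even when $\mathcal A(R)$ is not small, and the gap can then be larger still. We use the following theorem of Sherstov [She13]. Let $M$ be odd. Suppose that a real polynomial on $\{\pm1\}^M\times\{\pm1\}^M$ is positive when both blocks have positive sums, and negative otherwise. Then it has degree $\Omega(\log M)$.

**Theorem 4.3.** *Let $k\ge3$ and $0\le s<k-1$. There are positive constants $c_1,c_2,c_3$, depending only on $k$ and $s$, such that the following holds for all sufficiently small $\epsilon>0$. For each $n$ with*
$$\epsilon^{-c_1}\le n\le\epsilon^{-c_2\log(1/\epsilon)},$$
*there is a flipped linear problem, with margin and gap at least $\epsilon^{c_1}$, that has two properties.*

*(a) With $n$ observations and probability at least $1-\epsilon$, every RMSVM solution, for every $\lambda,\sigma>0$, has $\operatorname{err}(\hat f)>\epsilon$.*

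*(b) With any $n'\ge\epsilon^{-c_1}$ observations, the MSVM with $\sigma=1$ and a suitable $\lambda$ has $E\operatorname{err}(\hat f)\le\epsilon^2$.*

*Conversely, on every flipped linear problem with margin and gap at least $\epsilon^{c_1}$, a suitably tuned RMSVM has $E\operatorname{err}(\hat f)\le\epsilon$ once $n\ge\epsilon^{-c_3\log(1/\epsilon)}$.*

**Proof.** Let $M$ be the largest odd integer with $2k!(M+1)^2\le\eta/\epsilon$. Let $u$ and $v/2$ range over the odd integers in $[-M,M]$, and form the points
$$q=\big(\tfrac13,\tfrac13,\tfrac13,0,\dots,0\big)+\frac1{15M}\,(u+v,\ v-2u,\ u-2v,\ 0,\dots,0).$$
Let $Z_0=Z$ consist of these points, their coordinate permutations, and the vertices of $\Sigma$. At each point of $Z$, the largest coordinate leads by at least $1/(5M)$. Also $|Z|\le\eta/\epsilon$, so $\Delta\ge\epsilon^4$. Take $t=\epsilon^{18}$ and $c_1=72$. The margin is at least $t/(5M)\ge\epsilon^{c_1}$.

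*Part (a).* A displayed point has class $1$ exactly when $u>0$ and $v>0$. Substitute the two block sums for $u$ and $v/2$, and apply Sherstov's theorem to $\phi_1$. It follows that the pattern has degree at least $c\log(1/\epsilon)$. Theorem 3.2 gives (a).

*Part (b).* We first show that (3.1) is a sharp minimizer of the untruncated risk among affine decision vectors $F(q)$. Put $a_{jl}=1+F_l(e_j)$, so that $\sum_la_{jl}=k$. By symmetry, $E[q_jI(y^*=l)]$ takes one value when $j=l$ and another when $j\neq l$. The difference is
$$\alpha=E[(q_1-q_2)I(y^*=1)]\in[1/|Z|,\,1].$$
Using $[a]_+=a+[-a]_+$, we obtain
$$\mathcal R_\infty(F)-\mathcal R_\infty(f^0)=\Delta\alpha\sum_{j\ne l}a_{jl}+E\sum_l(1-p_l)[-1-F_l]_+ .$$
The vertices contribute at least $\sum_{j\ne l}[-a_{jl}]_+/(2|Z|)$ to the last term. Since $\Delta\le1/(4|Z|)$,
$$\mathcal R_\infty(F)-\mathcal R_\infty(f^0)\ge\frac\Delta{|Z|}\sum_{j\ne l}|a_{jl}|\ge\frac\Delta{|Z|}\max_{q\in\Sigma,\,l}|F_l(q)-f_l^0(q)|. \tag{4.1}$$

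Take $\lambda=t^3$. Comparison with $f=0$ gives $\|\hat h\|\le r:=\sqrt k\,t^{-3/2}$. Let $\Omega$ be the event that no label occupies more than half of the sample. It fails with probability at most $ke^{-n'/18}$. On $\Omega$, the same comparison gives $\hat b_j\le2k+r$ for all $j$, and hence $|\hat b_j|\le cr$. Symmetrization and contraction over this bounded class yield
$$E\big[(\mathcal R_\infty(\hat f)-\mathcal R_\infty(f^0))I_\Omega\big]\le\lambda\|f^0\|^2+cr/\sqrt{n'}\le c\sqrt t .$$

By Lemma 3.1 with $D=2$, on each level $\hat f$ is within $ct^2r\le c\sqrt t$ of an affine decision vector. On a level containing an error, $\hat f$ differs from $f^0$ by at least $k/(10M)$ at some point of $Z$. Averaging (4.1) over the levels gives
$$E\operatorname{err}(\hat f)\le cM|Z|\Delta^{-1}\sqrt t+ke^{-n'/18}\le\epsilon^2 .$$

*The converse.* We use the polynomials of [BRS95], as in the margin arguments of [KS08]. For a problem of margin $\kappa\le1$, put $r=2/\kappa$ and $z_{jl}=\langle w_j-w_l,x\rangle/\kappa$. Let
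$$N(z)=\prod_{i=0}^{\lceil\log_2r\rceil}(z+2^i)^{2k}.$$
For $1\le z\le r$, the factor with $2^i\le z\le2^{i+1}$ shows that $N(-z)\le9^{-k}N(z)$. Define the polynomials
$$G=\prod_{j<l}\big(N(z_{jl})+N(z_{lj})\big)\ge1,\qquad\Phi_j=G\prod_{l\ne j}\frac{N(z_{jl})}{N(z_{jl})+N(z_{lj})}.$$
Then $\Phi_{y^*}\ge G/2$, and $0\le\Phi_j\le G/(4k)$ for $j\ne y^*$. Hence $F_j=4(k\Phi_j-\sum_l\Phi_l)$ is at most $-1$ for $j\ne y^*$, and so $\mathcal E_s(F)=0$.

The degree of $F$ is $O(\log r)$, and (2.3) gives $\|F\|\le r^{O(\log r)}$ in $H_1$. Lemma 2.2 yields $E\operatorname{err}(\hat f)\le r^{O(\log r)}/(\Delta\sqrt n)$. Take $\kappa=\epsilon^{c_1}$. □

## 5. Discussion

Fisher consistency treats all truncation levels alike, but the finite-sample theory changes at $s=k-1$. In our setting, this is the smallest level at which the error bound of the MSVM survives, and the loss there is still bounded. The choice $k=3$, $s=1$ in [WL07b] lies below this threshold.

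Our examples do not conflict with the experiments of [WL07b], which used mild noise. Suppose that $p_{y^*}-p_j\ge\Delta$ almost surely for all $j\ne y^*$. For $s<k-1$ we have $B(f)\le\sum_{j\ne y^*}T_s(f_j)$, so (2.2) gives $\mathcal E_s(f)\le(1+1/\Delta)\mathcal E_\infty(f)$. Nearly tied class probabilities are therefore necessary for Theorem 4.2 when $\Lambda$ is large.

Two further restrictions should be kept in mind. The hard distributions depend on $n$ through the number of levels, so the lower bounds are worst-case statements about dimension-free guarantees. They also concern the estimator defined by (2.1). The d.c. algorithm may stop at a local solution, and it remains open whether its output from an MSVM start must pay a similar price.
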